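# Entropic Barriers for the Riemannian Langevin Algorithm on Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Erdogdu gave a polynomial runtime bound for a Langevin algorithm on the rank-$p$ Burer–Monteiro form of the Max-Cut semidefinite program (SDP), with constants that depend on the cost matrix. We determine what can hold uniformly in the cost. On an explicit $n$-vertex graph, for $\sqrt n\le p\le cn$ and $\varepsilon\le c/p$, the algorithm needs $(p\varepsilon)^{-cn}$ iterations to reach error $\varepsilon n$ from a uniform start. For $3\le p<n/2$, the worst-case inverse logarithmic Sobolev constant grows at least as $\beta^{(n-2p)/4-o(1)}$ in the inverse temperature $\beta$. Above the Barvinok–Pataki rank, this holds even among costs with no spurious local minima.

We also prove upper bounds for the Langevin diffusion that hold for every cost. For $20\sqrt n\le p\le n/4$, the best accuracy it guarantees in polynomial time is $\varepsilon=\Theta(1/p)$. For $\varepsilon\le c/p^2$, its worst-case runtime at the best temperature is $\varepsilon^{-\Theta(n)}$.

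## 1 Introduction

The subject of this paper is the Burer–Monteiro problem [BM]
$$\min_{x\in M}F(x),\qquad F(x)=\langle x,Ax\rangle-\min_{X\succeq0,\ X_{jj}=1}\langle A,X\rangle,\qquad M=(S^{p-1})^n .$$
A point $x$ is an $n\times p$ matrix with unit rows. We normalize $A$ to lie in the class $\mathcal A_n$ of symmetric matrices with absolute row sums at most one, and call $x$ *$\varepsilon$-optimal* if $F(x)\le\varepsilon n$. Weighted adjacency matrices give the Max-Cut SDP.

Li and Erdogdu [LE], whose $d$ is $p-1$ and whose cost is $-A$, solve this problem by discretizing
$$dZ_t=-\operatorname{grad}F(Z_t)\,dt+\sqrt{2/\beta}\,dB_t .\tag{1.1}$$
For $p(p+1)/2>n$, almost every $A$ and large $\beta$, they state a logarithmic Sobolev inequality (LSI) with inverse constant $O(n\beta^2)$, and a runtime proportional to $\varepsilon^{-4.5}$. The implied constants depend on the critical points of $F$. They express the hope that, after quotienting by rotations, a Poincaré constant of order one holds for $\beta\gtrsim np$.

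Later positive results assume either quantitative landscape conditions [C+] or high temperature [AKV, LL]. The closest negative results concern the landscape. Spurious local minima exist for $p\le n/2$ [OSV] and not for $p>n/2$ [BVB]. Their relative loss is $O(1/p)$ [MMMO], and this order is attained [RW, WX]. These facts give no runtime lower bound for (1.1) above the Barvinok–Pataki rank $\sqrt{2n}$. There, spurious minima have flat directions along which noise can carry the iterate to a saddle, and they vanish under generic perturbation of the cost [BVB, CM].

We show that finding such an exit can take exponential time, and we bound how long it can take. Our results are the following.

1. **Lower bound for the algorithm.** From a uniform start, with any small step sizes and any schedule at least as cold as prescribed in [LE], it needs $(p\varepsilon)^{-cn}$ iterations.
2. **Lower bound for the LSI.** No bound of fixed degree in $\beta$ holds uniformly in $A$ once $n/2-p$ is large. Such a bound does hold for $p\ge n+2$.
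3. **Matching upper bounds.** For every cost, the diffusion needs polynomial time if $\varepsilon\ge8/p$ or $p>n/2$, and time at most $n^{O(n)}\varepsilon^{-n/2-O(1)}$ if $p\ge20\sqrt n$.

Sections 2–4 state these results and Section 5 discusses their limits. Section 6 outlines the arguments, and Sections 7–10 contain the proofs.

## 2 Riemannian Langevin Algorithm on a Hard Instance

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\Delta$ for the Laplacian of $M$. The letters $c,C$ denote positive absolute constants, and $C$ may change between lines.

Step $k$ of the algorithm of [LE] moves from $X_k$ to
$$\widehat X_k=\exp\big(X_k,-\eta_k\operatorname{grad}F(X_k)\big).$$
It then runs the Brownian motion with generator $\Delta/\beta_k$ for time $\eta_k$, which gives $X_{k+1}$.

**Definition.** Let $4\mid n$, $0<\varepsilon<1/16$, and put $m=n/2$, $\delta=8\varepsilon$. Take the complete bipartite graph $K_{m,m}$ with edge weights $(1+\delta)/n$, and add a perfect matching of weight $1/4$ inside each side. Let $A_\varepsilon\in\mathcal A_n$ be the weighted adjacency matrix.

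Up to its diagonal, $A_\varepsilon$ has the block form $\left(\begin{smallmatrix}B&B\\B&B\end{smallmatrix}\right)$. This form, and the idea of a flat family of antipodal local minima, are due to [OSV].

**Theorem 2.1 (Runtime Lower Bound).** *There is $c>0$ with the following property. Let $\sqrt n\le p\le cn$, $\varepsilon\le c/p$ and $A=A_\varepsilon$. Let $X_0$ be uniform on $M$, and take any deterministic sequences*
$$0<\eta_k\le c,\qquad \beta_k\ge\varepsilon^{-1}p\log p .$$
*With probability at least $1-e^{-cp}$, no iterate $X_k$ with $k\le(p\varepsilon)^{-cn}$ is $\varepsilon$-optimal.*

The proof is in Section 7. The temperature that [LE, Theorem 2.5] prescribes for additive error $\varepsilon n$ satisfies our condition. At their rank $p=\lceil\sqrt{2n}\rceil+1$, additive error $1$ thus requires $e^{\Omega(n\log n)}$ iterations.

For a fixed schedule and horizon, the law of the trajectory is weakly continuous in $A$. The failure therefore persists on an open set of costs, and no such schedule chosen from $(n,p,\varepsilon)$ alone works for almost every $A$.

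## 3 LSI and Hitting Times

Let $\nu\propto e^{-\beta F}$ and $\Gamma(f)=\beta^{-1}|\operatorname{grad}f|^2$. As in [LE], $\kappa$ and $\alpha$ are the best constants in
$$\kappa\operatorname{Var}_\nu f\le\int\Gamma(f)\,d\nu,\qquad 2\alpha\int h\log h\,d\nu\le\int\frac{\Gamma(h)}h\,d\nu,$$
where $h$ ranges over probability densities. One always has $\alpha\le\kappa$. Let $T_\varepsilon$ be the first time at which (1.1) is $\varepsilon$-optimal.

**Theorem 3.1 (Entropic Bottleneck).** *Let $3\le p<n/2$, $\varepsilon\le c/p$ and $\mathsf B=C^{-n}(p\varepsilon)^{-(n-2p)/4}$.*

1. *For $A=A_\varepsilon$ and every $\beta\ge1$, we have $\sup_x\mathbb E_xT_\varepsilon\ge\varepsilon^2\mathsf B$.*
2. *If $\beta\ge C\varepsilon^{-1}p\log(1/\varepsilon)$ and $\|A-A_\varepsilon\|\le1/\beta$, then $\alpha^{-1}\ge\kappa^{-1}\ge\mathsf B$.*

**Corollary 3.2 (Worst-Case LSI Constant).** *Let $4\mid n$, $3\le p<n/2$, $\beta\ge3$ and $\beta/\log\beta\ge Cp^2$. On a nonempty open subset of $\mathcal A_n$,*
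$$\alpha^{-1}\ge\kappa^{-1}\ge C^{-n}\Big(\frac{\beta}{p^2\log\beta}\Big)^{(n-2p)/4}.$$

The proofs are in Sections 8 and 10. If $p(p+1)/2>n$, almost every cost in this open set has no spurious local minimum [BVB]. Our test functions are rotation invariant, so passing to the quotient does not help.

At $p=\lceil\sqrt{2n}\rceil+1$ and $\beta=np$, the corollary gives $\kappa^{-1}\ge n^{(1/8-o(1))n}$. Hence the improvement hoped for in [LE] cannot be uniform in $A$. This does not contradict their statements, whose constants depend on $A$.

A uniform bound does hold at linear rank.

**Proposition 3.3 (Large Rank).** *If $A\in\mathcal A_n$, $p\ge n+2$ and $\beta\ge1$, then $\kappa^{-1}\le(n/2+4)\beta$ and $\alpha^{-1}\le Cn^2\beta^2$.*

We include this for comparison. It follows from the known log-concavity of the law of the Gram matrix [TKY] and the Brascamp–Lieb inequality, a combination also used in [JHL].

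## 4 Worst-Case Runtime for SDP and Max-Cut

The next result assumes neither genericity nor smoothing.

**Theorem 4.1 (Runtime for Every Cost).** *There are $C,C'$ such that for all $A\in\mathcal A_n$, $3\le p\le n$ and $\varepsilon\in(0,1]$, the choice $\beta=(2n/\varepsilon)^C$ gives*
$$\sup_x\mathbb E_xT_\varepsilon\le\begin{cases}(2n/\varepsilon)^{C'}&\text{if }\varepsilon\ge8/p\text{ or }p>n/2,\\ n^{C'n}\,\varepsilon^{-n/2-C'}&\text{if }p\ge20\sqrt n.\end{cases}$$

The proof is in Section 9. To combine the bounds, let the temperature depend on the instance and set
$$\mathcal T(n,p,\varepsilon)=\sup_{A\in\mathcal A_n}\ \inf_{\beta\ge1}\ \sup_x\ \mathbb E_xT_\varepsilon .$$

**Corollary 4.2 (Runtime Complexity).** *Let $4\mid n$ and $20\sqrt n\le p\le n/4$. Then $\mathcal T\le n^C$ for $8/p\le\varepsilon\le1$, and $\mathcal T\ge e^n$ for $\varepsilon\le c/p$. For $\varepsilon\le c/p^2$,*
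$$\varepsilon^{-cn}\le\mathcal T(n,p,\varepsilon)\le\varepsilon^{-Cn}.$$

Since $A_\varepsilon$ has nonnegative entries, the same holds with the supremum restricted to Max-Cut instances. Thus the $O(1/p)$ guarantee of [MMMO] for local minima is, up to a constant, the best that Langevin diffusion guarantees in subexponential time.

## 5 Discussion

**Noise in the iterate and noise in the cost.** The SDP for $A_\varepsilon$ is solved by the obvious bipartition, so our lower bounds concern the dynamics only. Cifuentes and Moitra [CM] obtain polynomial time just above the Barvinok–Pataki rank by perturbing the cost. Theorem 3.1 shows that thermal noise cannot replace that perturbation.

**What remains open.** For $20\sqrt n\le p<n/2$ and $\varepsilon\to0$, the exponent of $1/\varepsilon$ in $\mathcal T$ lies between $(n-2p)/4-2$ and $n/2+O(1)$. We do not determine it exactly. We also leave open whether a uniform polynomial LSI holds for $n/2\le p\le n+1$. Our upper bounds are for the diffusion, and Theorem 2.1 does not cover schedules that begin hot.

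## 6 Overview of Proofs

We first fix coordinates for $A_\varepsilon$. Negate all rows on one side of the graph, which is an isometry of $M$. Let $(x_i,x_i')$, $i\le m$, be the matched pairs, and put
$$u_i=\tfrac12(x_i+x_i'),\qquad g_i=\tfrac12(x_i-x_i').$$
Then $u_i\perp g_i$ and $|u_i|^2+|g_i|^2=1$.

Let $w_1,w_2$ be the means of the $u_i$ over the two sides, and put $w=(w_1+w_2)/2$, $s=(w_1-w_2)/2$. Let $U,G,V$ have rows $u_i,g_i,u_i-w$. Expanding gives $\langle x,A_\varepsilon x\rangle+m/2=|U|^2-(1+\delta)m\,w_1\cdot w_2$ at every rank. Therefore
$$F=F_0+\delta m(1-|w|^2),\qquad F_0=|V|^2+(1+\delta)m|s|^2 .\tag{6.1}$$
Since $\delta m=4\varepsilon n$, every $\varepsilon$-optimal point has $|w|^2\ge3/4$.

The set $\{U=0\}$ is flat, and no energy barrier surrounds it. One can move all $g_i$ into a hyperplane $z^\perp$ for free, and then lower $F$ by growing all $u_i$ along $z$. This exit requires the tall matrix $G$ to be nearly singular. Heuristically, its smallest singular value behaves like a Bessel process of dimension about $m-p$, which rarely approaches zero.

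Section 7 turns this picture into a barrier function for the discrete algorithm. Section 8 measures the same bottleneck under $\nu$. For the upper bound, Section 9 disintegrates $\nu$ into log-concave measures. On each of them, nearly rank-deficient points have mass at least $n^{-O(n)}\varepsilon^{n/2}$, and such points are either $\varepsilon$-optimal or have a direction of negative curvature.

## 7 Confinement of the Algorithm - Proof of Theorem 2.1

Put $\zeta=p\varepsilon\le c$, so that $\beta_k\ge p^2\log p/\zeta$. The constant $c$ of the theorem is chosen last, and no other constant depends on it. The hypotheses force $p\ge1/c$ and $m\le p^2$.

The Euclidean gradient of $F$ in both $x_i$ and $x_i'$ may be taken to be $h_i=u_i-y_i$. Here $y_i$ is $(1+\delta)$ times the mean of $u$ over the side not containing $i$. Put $\mu_i=g_i\cdot h_i=-g_i\cdot y_i$.

Let $\Pi$ average rows over each side, let $\sigma$ be the smallest singular value of $G$, and set
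$$E=|U|^2,\quad N=\sum_i|u_i|^4,\quad W=|\Pi U|^2=m(|w|^2+|s|^2),\quad D=|Gw|^2+m|s|^2 .$$
Jensen's inequality and $\|G\|^2\le m$ give
$$\begin{gathered}W,N\le E\le\sqrt{mN},\qquad |y_i|^2\le CW/m,\qquad \sum|y_i|^3\le C\sum|u_i|^3,\\ \sum\mu_i^2\le CD,\qquad D\ge\sigma^2W/m .\end{gathered}\tag{7.1}$$

### 7.1 One Gradient Step

A superscript $+$ denotes the value after a gradient step of size $\eta\le c$.

**Lemma 7.1.** *For each pair, with $r=|u|+|y|$,*
$$u^+=u-\eta h+\eta\tilde\mu g+\eta Z,\qquad g^+=(1+\eta\ell)g+O(\eta|\mu|r).$$
*Here $\tilde\mu=(1+O(\eta))\mu$, $\ell=u\cdot h+O(\eta r^2)$ and $Z=Z_\eta(u)+O(|y|r^2)$. The map $Z_\eta$ has the form $Z_\eta(u)=z_\eta(|u|^2)u$, with $z_\eta(0)=0$ and $z_\eta'=1+O(\eta)$.*

*Proof.* Let $\phi(t)=(\cos(\eta\sqrt t)-1)/\eta$ and $\psi(t)=\sin(\eta\sqrt t)/(\eta\sqrt t)$. Then $\phi(0)=0$, $\psi(0)=1$, $\phi'=O(\eta)$ and $\psi'=O(\eta^2)$. With $\lambda=u\cdot h$, the exponential map sends $u\pm g$ to
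$$\big[1+\eta\phi(t_\pm)+\eta\psi(t_\pm)(\lambda\pm\mu)\big](u\pm g)-\eta\psi(t_\pm)h,\qquad t_\pm=|h|^2-(\lambda\pm\mu)^2 .$$
Write bars and tildes on $\phi,\psi$ for half sums and half differences over $\pm$. The update has the stated form with
$$\ell=\bar\phi+\bar\psi\lambda+\tilde\psi\mu,\qquad\tilde\mu=\tilde\phi+\tilde\psi\lambda+\bar\psi\mu,\qquad Z=\ell u+(1-\bar\psi)h,$$
and the remainder in $g^+$ is $\eta(\tilde\mu u-\tilde\psi h)$.

Since $t_+-t_-=-4\lambda\mu$, both $\tilde\phi$ and $\tilde\psi$ are $O(\eta|\lambda\mu|)$. This gives the estimates for $\tilde\mu$, $\ell$ and $g^+$. Setting $y=0$ changes $\lambda$, $t_\pm$ and $\tilde\psi\mu$ by $O(|y|r)$, and hence $Z$ by $O(|y|r^2)$. At $y=0$ we obtain $z_\eta(t)=\phi(t-t^2)+1-(1-t)\psi(t-t^2)$. ∎

We record three consequences. First, if $|u|^2\le3/4$, then
$$u^+=\varkappa u+O(\eta|y|),\qquad 1-\eta\le\varkappa\le1-\eta/5 .\tag{7.2}$$

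Second, $\ell\ge|u|^2/4-|y|^2$. For a unit vector $z$ and $\gamma=g\cdot z$, Young's inequality gives
$$(\gamma^+)^2\ge(1+2\eta\ell)\gamma^2-C\eta|\gamma||\mu|r\ge(1-3\eta|y|^2)\gamma^2-C\eta\mu^2 .$$
Summing over pairs, for an absolute $C_1\ge1$,
$$(G^\top G)^+\succeq(1-C_1\eta W/m)\,G^\top G-C_1\eta D\,I .\tag{7.3}$$

Third, freeze $G$ and the factors $\tilde\mu_i/\mu_i$. Then $\Pi U^+=\mathcal L\Pi U+\eta\Pi Z$, where $\mathcal L$ is linear on the range of $\Pi$ and $\|\mathcal L-I\|\le C\eta$. We have
$$\sum_i(\Pi U)_i\cdot(\mu_ig_i-h_i)=\delta m|w|^2-(2+\delta)m|s|^2-(1+\delta)(|Gw|^2-|Gs|^2)\le\delta W-D .$$
The other terms of $|\mathcal L\Pi U|^2-W$ are $O(\eta^2(D+\delta^2W))$. Hence
$$|\mathcal L\Pi U|^2\le(1+3\eta\delta)W-\tfrac74\eta D .\tag{7.4}$$
This computation applies to every $(w,s)$, so also $\|\mathcal L\|\le1+2\eta\delta$.

### 7.2 Entering the Trap

Let $t_k=\sum_{j<k}\eta_j$, and let $k_0\le\infty$ be the first index with $t_k\ge10\log p$. We use repeatedly that a continuous martingale with quadratic variation at most $v$ rises by $r$ with probability at most $e^{-r^2/2v}$.

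**Lemma 7.2.** *There is an absolute $c_*>0$ such that, with probability at least $1-Cne^{-c_*p}$, we have $|w|^2\le1/p$ for all $k\le k_0$. If $k_0<\infty$, then on the same event $X_{k_0}$ satisfies*
$$\max_i|u_i|^2\le Cc/p,\qquad\sigma^2\ge c_*m/p .$$

*Proof.* We specify three events and then argue deterministically. Subscripts $j,k$ denote time.

*The initial point.* With the stated probability, all $|u_i|^2\le0.6$ and $\sigma^2\ge m/(Cp)$ at time zero. The first bound is concentration on the sphere. For the second, the directions $g_i/|g_i|$ are independent and uniform. Their matrix has smallest singular value at least $\sqrt{m/p}-C$ with probability $1-2e^{-p}$ [V, Theorem 4.6.1].

*The noise.* Let $\Xi_k=\sum_{j<k}(X_{j+1}-\widehat X_j)$, with components $\Xi_k^u,\Xi_k^g$. Note that $\sum_{j<k_0}\eta_j/\beta_j\le11\zeta/p^2$. So $\Xi$ is a drift of length at most $11\zeta/p$ in each row, plus a martingale with quadratic variation at most $22\zeta/p^2$ in each unit direction. Take nets in each row space and in the $2p$-dimensional range of $\Pi$. With probability $1-Cne^{-p}$, for all $k\le k_0$, every row of $\Xi_k$ has length at most $\xi:=C\sqrt{\zeta/p}$, and
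$$|\Pi\Xi^u_k|\le C\sqrt{\zeta/p}+C\zeta\sqrt m/p\le C\sqrt m\,\xi/\log p .$$

*Decoupled pairs.* Define $u^\circ_0=u_0$ and $u^\circ_{k+1}=(1-\eta_k)u_k^\circ+\eta_kZ_{\eta_k}(u_k^\circ)$ for each pair. These vectors are independent across pairs, rotation invariant, and of length at most $e^{-t_k/5}$.

A sum of $m$ independent rotation invariant vectors of length at most one has $L^p$ norm at most $C\sqrt m$. This follows from Jensen's inequality after replacing their directions by Gaussian vectors. By the Minkowski and Markov inequalities, with probability $1-e^{-p}$,
$$|\Pi U_0|+\sum_k\eta_k|\Pi Z_{\eta_k}(U^\circ_k)|\le C .$$

*The induction.* Let $\omega_k=\xi+\max_{j\le k}\sqrt{W_j/m}$, so that $|y_k|\le C\omega_k$. Suppose $\omega_k\le p^{-1/2}$, as holds for $k=0$. Applying (7.2) to $u-\Xi^u$ gives, by induction on $j\le k+1$,
$$|u_j|\le\sqrt{0.6}\,e^{-t_j/5}+C\omega_k\le\sqrt{3/4}.\tag{7.5}$$
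Thus $|u_j|+|y_j|+|u_j^\circ|\le Cv_j$ for $j\le k$, where $v_j=e^{-t_j/5}+p^{-1/2}$ and $\sum_{j<k_0}\eta_jv_j\le C$.

For each pair, Lemma 7.1 shows that $e=u-u^\circ-\Xi^u$ obeys
$$|e_{j+1}|\le(1-\eta_j+C\eta_jv_j^2)|e_j|+C\eta_j\omega_j .$$
Hence $|u_j-u_j^\circ|\le C\omega_j$, and so
$$|\Pi Z_j|\le|\Pi Z_{\eta_j}(U_j^\circ)|+C\sqrt m\,v_j^2\omega_j .$$
The quantity $a_j=|\Pi(U_j-\Xi_j^u)|$ satisfies
$$a_{j+1}\le(1+2\eta_j\delta)a_j+C\eta_j|\Pi\Xi^u_j|+\eta_j|\Pi Z_j| .$$
Since $\delta\log p\le1$, summation yields $\omega_{k+1}\le C(m^{-1/2}+\xi)+C\sum_{j\le k}\eta_jv_j^2\omega_j$. Grönwall's inequality gives
$$\omega_{k+1}\le C(m^{-1/2}+\xi)\le C\sqrt{c/p},$$
which closes the induction. The bound on $|u_i|$ at time $k_0$ follows from (7.5).

Finally, $\tilde g=g-\Xi^g$ obeys $\tilde g_{j+1}=(1+O(\eta_jv_j^2))\tilde g_j+O(\eta_jv_j\omega_j)$, where the first factor is a scalar. So each row of $G_{k_0}$ is the corresponding row of $G_0$ times a scalar at least $1/C$, plus an error $O(\sqrt{c/p})$. The bound on $\sigma$ follows. ∎

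### 7.3 The Barrier Function

Let $b>0$ be a small absolute constant and $\tau_*=\zeta^{1/3}$. For $\tau_*\le\tau\le1$ define
$$N_\tau=\frac{b^4\tau^2m}{p^2},\qquad W_\tau=\frac{b^3\tau m}p,\qquad\mathcal R(\tau)=\Big\{N<N_\tau,\ W<W_\tau,\ \sigma^2>\frac{\tau m}p\Big\}.$$
By (6.1), this set contains no $\varepsilon$-optimal point. On it,
$$N\le b^4,\qquad E\le b^2\tau m/p\le b^2\sigma^2,\qquad\delta m\le8\zeta^{2/3}\sigma^2 .\tag{7.6}$$
Put $R=W+N$.

**Lemma 7.3.** *On $\mathcal R(\tau)$,*
$$N^+\le(1-\eta/5)N+C\eta W^2/m,\qquad W^+\le W-\tfrac32\eta D+\eta N/10,\qquad R^+\le R-\eta D .$$
*On all of $M$,*
$$\Delta W\le2p,\qquad|\operatorname{grad}W|^2\le2W,\qquad\Delta N\le4pE,\qquad|\operatorname{grad}N|^2\le8N^{3/2}.$$

*Proof.* The bound on $N^+$ follows from (7.2) and convexity of $t^4$.

By (7.1), $|\Pi Z|\le Cm^{-1/2}\sum|u_i|^3\le C\sqrt{EN/m}$. The terms of $W^+$ containing $Z$ are therefore at most $\eta N/10+C\eta EW/m$. By (7.1) and (7.6), $W^2/m\le EW/m\le b^2D$ and $\delta W\le8\zeta^{2/3}D$. With (7.4), this proves the bounds on $W^+$ and $R^+$.

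The linear map $x\mapsto\Pi U$ has rank $2p$ and norm $2^{-1/2}$, which gives the derivative bounds for $W$. Those for $N$ follow from $\Delta|u_i|^2=(p-1)(1-2|u_i|^2)$ and $|\operatorname{grad}|u_i|^2|^2=2|u_i|^2|g_i|^2$. ∎

The loss in (7.3) can now be charged to the decrease of $R$. The idea is related to the conserved difference of Gram matrices in matrix factorization [DHL]. Put
$$\Lambda=11C_1,\qquad Q=G^\top G-\Lambda RI,\qquad q=\lambda_{\min}(Q).$$
For small $b$, (7.6) shows that on $\mathcal R(\tau)$,
$$q\ge\sigma^2/2,\qquad G^\top G\preceq2Q,\qquad\Lambda^2R\le q .\tag{7.7}$$

Let $a=\lceil c_1m\rceil\ge p$, with $c_1$ a small absolute constant. Using the uniform probability measure on $S^{p-1}$, define
$$\psi(z)=z^\top Q^{-1}z,\qquad\Phi=(m/p)^a\int\psi^a\,dz .$$
Since $\int z_1^{2a}dz=\prod_{j<a}\frac{2j+1}{2j+p}\ge a!/(3a)^a\ge9^{-a}$, we have
$$(9q)^{-1}\le\|\psi\|_{L^a}\le q^{-1}.\tag{7.8}$$

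**Lemma 7.4.** *On $\mathcal R(\tau)$ we have $Q^+\succ0$, $\Phi^+\le\Phi$ and $\Delta\Phi\le C_2^a$, for an absolute $C_2$.*

*Proof.* Let $\chi=C_1\eta W/m<1$. By (7.3), Lemma 7.3, $\eta D\ge\chi\sigma^2/C_1$ and $\Lambda R\le\sigma^2$,
$$Q^+\succeq(1-\chi)Q+(10C_1\eta D-\chi\Lambda R)I\succeq(1-\chi)Q+9\chi qI .$$
Thus $\psi^+\le(1-\chi)\psi+\chi/(9q)$. Minkowski's inequality and (7.8) give $\Phi^+\le\Phi$.

Next fix $z$ and put $v=Q^{-1}z$, so that $\psi=v^\top Qv\le|v|$. For an orthonormal frame $\partial_j$ of $M$,
$$\partial_j\psi=-v^\top(\partial_jQ)v,\qquad\Delta\psi=-v^\top(\Delta Q)v+2\sum_j|Q^{-1/2}(\partial_jQ)v|^2 .$$
Here $\partial_jQ=(\partial_jG)^\top G+G^\top\partial_jG-\Lambda(\partial_jR)I$. Moreover $|\operatorname{grad}R|^2\le16R$, and $\sum_j\langle\partial_jG,B\rangle^2\le|B|^2$ for every matrix $B$. Using (7.7),
$$|\operatorname{grad}\psi|^2\le C(|Gv|^2+\Lambda^2R|v|^2)|v|^2\le C\psi|v|^2,$$
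$$\sum_j|Q^{-1/2}(\partial_jQ)v|^2\le C\Big(|Gv|^2\operatorname{tr}Q^{-1}+|GQ^{-1/2}|^2|v|^2+\frac{\Lambda^2R}q|v|^2\Big)\le Cp\Big(\frac\psi q+|v|^2\Big).$$

A direct computation on the spheres gives $\Delta(G^\top G)=mI-(2p-1)G^\top G-U^\top U$. Therefore
$$\Delta Q\succeq\big(m-E-\Lambda(2p+4pE)\big)I-4pQ\succeq\tfrac m2I-4pQ .$$
If $c_1$ and $c$ are small, these estimates and $|v|\ge\psi$ imply
$$\Delta\psi^a\le a\big(-\tfrac m4\psi^{a+1}+Cp(1+q^{-1})\psi^a\big).$$
By Hölder's inequality and (7.8), $\int\psi^{a+1}\ge(9q)^{-1}\int\psi^a$. Hence
$$\Delta\Phi\le a\Phi\big(Cp-m/(40q)\big).$$
The right side is positive only if $m/(pq)\le40C$, in which case $\Phi\le(40C)^a$. ∎

### 7.4 Main Result

Condition on the run up to time $k_0$, on the event of Lemma 7.2. If $k_0=\infty$ there is nothing left to prove. Enlarge $C_2$ so that $C_2\ge\max(1,2/c_*)$, and put $\bar\tau=1/(100C_2)$. For $k\ge k_0$ set
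$$\tau_k^{-1}=\min\Big\{\tau_*^{-1},\ \bar\tau^{-1}+\frac{t_k-t_{k_0}}{8p}\Big\}.$$
For small $c$, the point $X_{k_0}$ lies in $\mathcal R(\bar\tau)$ and has $N\le N_{\bar\tau}/2$, $W\le W_{\bar\tau}/2$ and $\Phi\le C_2^a$.

Follow the whole path, including its Brownian pieces. Switch the current threshold $\tau$ from $\tau_k$ to $\tau_{k+1}$ at gradient step $k$, and stop on leaving $\mathcal R(\tau)$. We bound the probability of stopping within $K=\zeta^{-cn}$ steps.

*Exit through $N$ or $W$.* Let $(Y,r_k)$ be either $(N/N_\tau,\ \eta_k/5)$ or $(W/W_\tau,\ \eta_k\tau_k/p)$. Note that
$$\frac{W_\tau^2}{mN_\tau}=b^2,\qquad\frac{N_\tau}{W_\tau}=\frac{b\tau}p,\qquad\frac{\tau_k}{\tau_{k+1}}\le1+\frac{\eta_k\tau_k}{8p}.$$
By Lemma 7.3, the gradient step and the switch together replace $Y$ by at most $(1-r_k)Y+r_k/4$.

The same lemma and $\beta_k\ge p^2/\zeta$ give the following upper bounds for the next Brownian piece, up to the stopping time.

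| $Y$ | drift | quadratic variation |
|---|---|---|
| $N/N_\tau$ | $4\eta_k\zeta/(b^2\tau)$ | $16\eta_k\zeta/(b^2\tau p\sqrt m)$ |
| $W/W_\tau$ | $2\eta_k\zeta/(b^3\tau m)$ | $4\eta_k\zeta/(b^3\tau mp)$ |

Recall that $\tau\ge\zeta^{1/3}$ and $\sqrt m\le p\le m$. In both cases the drift is at most $r_k/4$, and the quadratic variation is at most $r_kv$ with $v=80\zeta^{1/3}/(b^3m)$.

Unroll the recursion. During step $k$, $Y$ is at most $1/2$ plus a martingale with deterministic weights, whose quadratic variation is at most
$$v\sum_jr_j\prod_{j<l\le k}(1-r_l)^2\le v .$$
So these two exits have total probability at most $2Ke^{-1/(8v)}\le e^{-m}$.

*Exit through $\sigma$.* At such an exit $0<q\le\tau m/p$, so $\tau^a\Phi\ge9^{-a}$ by (7.8). By Lemma 7.4, $\tau^a\Phi$ does not increase at gradient steps, and its drift in Brownian piece $k$ is at most $\eta_k(C_2\tau_{k+1})^a$. Optional stopping bounds the probability by
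$$(9C_2)^a\Big(\bar\tau^a+\sum_k\eta_k\tau_{k+1}^a\Big)\le(9C_2)^a\big(10\bar\tau^{a-1}+K\zeta^{a/3}\big)\le e^{-a}.$$
The first inequality compares the sum with an integral. The second holds once $cn\le a/6$ and $c$ is small.

The total failure probability is at most $Cne^{-c_*p}+e^{-m}+e^{-a}\le e^{-cp}$. ∎

## 8 Bottleneck of the Gibbs Distribution - Proof of Theorem 3.1

Under the uniform measure, the $u_i$ are independent and rotation invariant, and $|u_i|^2$ has law $\mathrm{Beta}(\frac{p-1}2,\frac{p-1}2)$. By (6.1), the law of $U$ under $\nu$ is proportional to
$$e^{-\beta F_0+\beta\delta m|w|^2}\varpi\,d\pi,\qquad d\pi=\prod_i\frac{du_i}{|u_i|},\qquad\varpi=\prod_i(1-|u_i|^2)^{\frac{p-3}2}\mathbf 1_{|u_i|<1}.\tag{8.1}$$
The $m$ singular factors $|u_i|^{-1}$ outweigh the $p$ dimensions available to $w$.

**Lemma 8.1.** *Let $b\ge8p^2$, $\theta=p/b$ and $\rho^2\ge4\theta$. Then*
$$\int_{\rho\le|w|\le2\rho}e^{-b|V|^2}d\pi\le C^m\Big(\frac\theta{\rho^2}\Big)^{\frac{m-p}2}\int_{\max|u_i|^2\le4\theta}e^{-bF_0}\varpi\,d\pi .$$

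*Proof.* Let $\gamma_\phi=\mathcal N(\phi,I_p/2b)$. Since $\sum|u_i-\phi|^2=|V|^2+m|w-\phi|^2$, there is a constant $\mathcal Z$ with
$$e^{-b|V|^2}dU=\mathcal Z\int\gamma_\phi^{\otimes m}(dU)\,d\phi .$$
We normalize $d\phi$ to give the unit ball volume one.

Given $U$, the variable $\phi$ has law $\mathcal N(w,I_p/2bm)$, so $|\phi-w|\le\rho/2$ with probability at least $1/2$. Also $\int|u|^{-1}d\gamma_\phi\le|\phi|^{-1}$, because $|u|^{-1}$ is superharmonic for $p\ge3$. The left side is therefore at most $2\mathcal Z(3\rho)^p(2/\rho)^m$.

On the right, restrict to $|\phi|^2\le\theta$ and to the events $|u_i-\phi|^2\le\theta$, each of which has probability at least $1/2$. There $|u_i|^{-1}\ge(4\theta)^{-1/2}$ and $\varpi\ge(3/4)^m$. Conditionally, the $u_i-\phi$ remain independent and centered, so $\mathbb E\,m|s|^2\le\theta$. Jensen's inequality gives $\mathbb Ee^{-b(1+\delta)m|s|^2}\ge e^{-2p}$. The integral on the right is thus at least $\mathcal ZC^{-m}\theta^{(p-m)/2}$. ∎

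Let $\lambda_D$ be the infimum of $\int\Gamma(f)d\nu/\int f^2d\nu$ over Lipschitz $f$ vanishing on $\{F\le\varepsilon n\}$. The Green operator of the killed diffusion is symmetric, so its $L^2$ norm is at most its $L^\infty$ norm. That is,
$$\lambda_D^{-1}\le\sup_x\mathbb E_xT_\varepsilon .$$
Put $\beta_1=p/(100\delta)\ge8p^2$.

*Part 1, for $\beta\ge\beta_1$.* Take $b=\beta$ and $\rho^2=1/(1000\beta\delta)\le1/(10p)$. Then $\theta/\rho^2=1000p\delta\le1/4$. Let $f$ equal one for $|w|\le\rho$, zero for $|w|\ge2\rho$, and be linear in $|w|$ in between. It vanishes at all $\varepsilon$-optimal points, and equals one where $\max|u_i|^2\le4\theta$. On the shell, $\Gamma(f)\le1/(\beta\rho^2)\le1$ and $e^{\beta\delta m|w|^2}\le e^m$. Lemma 8.1 gives
$$\int\Gamma(f)\,d\nu\le C^n(p\varepsilon)^{(n-2p)/4}\int f^2d\nu .\tag{8.2}$$

*Part 1, for $1\le\beta<\beta_1$.* Take $b=\beta_1$ and $\rho=1/2$, so that $\theta=100\delta$. Let $f$ be $F/(\varepsilon n)-1$ truncated to $[0,1]$. Then $\Gamma(f)\le\varepsilon^{-2}$, because $|\operatorname{grad}F|^2\le4n$.

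Where $\max|u_i|^2\le4\theta$, we have $f=1$, and the density (8.1) is at least $e^{-bF_0}\varpi$. On the support of $\Gamma(f)$ we have $F\le\delta m/2$, so $|w|^2\ge1/2$ and $|V|^2\le\delta m$. There $\varpi\le e^{-(p-3)m/4}$, and the density is at most
$$e^{2b\delta m-(p-3)m/4}e^{-b|V|^2}\le e^me^{-b|V|^2}.$$
Lemma 8.1 gives (8.2) with an extra factor $\varepsilon^{-2}$.

*Part 2.* If all rows are within $\varepsilon/4$ of a fixed unit vector, then $F\le\varepsilon n/2$. This set has uniform measure at least $(\varepsilon/12)^{np}$. Hence
$$\nu(F>\varepsilon n)\le e^{-\beta\varepsilon n/2}(12/\varepsilon)^{np}\le1/2 .$$
We have $\beta\ge\beta_1$, and the first test function vanishes on a set of measure at least $1/2$. So $\operatorname{Var}_\nu f\ge\frac12\int f^2d\nu$, and (8.2) bounds $\kappa$ for $A_\varepsilon$. Replacing $A_\varepsilon$ by $A$ changes $\beta\langle x,Ax\rangle$ by at most $n$, and hence $\kappa$ by a factor at most $e^{2n}$. ∎

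## 9 Escape Through Convex Fibers - Proof of Theorem 4.1

Now $A\in\mathcal A_n$ is arbitrary, and $P$ denotes quantities bounded by a fixed power of $2n/\varepsilon$. Let $S=A-\operatorname{Diag}(x_j\cdot(Ax)_j)$, so that $\|S\|\le2$. Then $\operatorname{grad}F=2Sx$, and the Hessian is $H[\Theta,\Theta]=2\langle\Theta,S\Theta\rangle$. In particular $\|H\|\le4$, and $H$ is $P$-Lipschitz.

With $\gamma=c\varepsilon^{3/2}/n^4$, put
$$\mathcal B=\{F>\varepsilon n,\ |\operatorname{grad}F|<\gamma,\ H\succ-\gamma\},\qquad\mathcal S=\{\sigma_{\min}(x)^2\le\varepsilon/8\}.$$

### 9.1 Negative Curvature

The following lemma is a quantitative form of arguments in [MMMO, BVB].

**Lemma 9.1.** *On $\mathcal S\cap\{F\ge\varepsilon n\}$ we have $\lambda_{\min}(H)\le-\varepsilon$. If $\varepsilon\ge8/p$ or $p>n/2$, then $\mathcal B$ is empty.*

*Proof.* Let $F(x)\ge\varepsilon n$. An SDP solution $X_*$ has $\langle S,X_*\rangle=-F(x)$. So $S$ has a unit eigenvector $v$ with eigenvalue $\lambda\le-\varepsilon$.

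For a unit vector $z$, put $e=\sum v_j^2(x_j\cdot z)^2$, and let $\Theta$ be the tangent projection of $vz^\top$. Then $|\Theta|\le1$ and $\langle\Theta,S\Theta\rangle\le\lambda(1-2e)+2e$. This is at most $-\varepsilon/2$ if $e\le\varepsilon/8$. The minimum of $e$ over $z$ is at most $\min\{\sigma_{\min}(x)^2,1/p\}$, which proves every claim except the one for $p>n/2$.

Suppose $p>n/2$ and $x\in\mathcal B$, so that $x\notin\mathcal S$. A random choice gives a unit vector $\theta$ with $|x_j\cdot\theta|\ge1/(Cn^2)$ for all $j$. The $n$ equations
$$v_j(x_j\cdot z)+(x_j\cdot y)(x_j\cdot\theta)=0$$
have a nonzero solution $(z,y)\in\mathbb R^{2p}$. They imply $|xy|\le Cn^2|z|$. Since $x\notin\mathcal S$, we may take $|z|=1$, and then $|y|\le Cn^2/\sqrt\varepsilon$.

The matrix $\Theta=vz^\top+xy\theta^\top$ is tangent, has $|\Theta|^2\le Cn^4$, and satisfies
$$\langle\Theta,S\Theta\rangle\le-\varepsilon+Cn^2|Sx||y|\le-\varepsilon/2 .$$
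This contradicts $H\succ-\gamma$. ∎

The next lemma combines a vector field argument, as in [ZLC], with an Agmon-type weight.

**Lemma 9.2.** *Let $\psi$ be $L$-Lipschitz, $L\ge1$, and $\beta\ge(2nL/\varepsilon)^C$. For smooth $f$ supported in $\{F>\varepsilon n\}$,*
$$\int f^2e^\psi d\nu\le P\int|\operatorname{grad}f|^2e^\psi d\nu+4\int_{\mathcal B}f^2e^\psi d\nu .$$

*Proof.* Let $H_-\succeq0$ be the negative part of $H$, and let $\iota=\gamma^3/(16n^2)$. The field $\mathcal V=(\iota+H_-^2)\operatorname{grad}F$ is Lipschitz. Its divergence with respect to $e^\psi\nu$ satisfies
$$-\operatorname{div}_{e^\psi\nu}\mathcal V\ge\beta\iota|\operatorname{grad}F|^2-PL|\operatorname{grad}F|-4\iota n^2+\operatorname{tr}H_-^3 .$$
For $\beta$ as stated, this is at least $\gamma|\operatorname{grad}F|^2+\operatorname{tr}H_-^3-\gamma^3/2$. On the support of $f$, it is therefore at least $\gamma^3(1/2-\mathbf 1_{\mathcal B})$. Multiply by $f^2$, integrate by parts, and use
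$$2f\langle\mathcal V,\operatorname{grad}f\rangle\le\gamma^3f^2/4+P|\operatorname{grad}f|^2 .\qquad∎$$

### 9.2 Reaching Low Rank

Moving within a face of the feasible set until the rank drops is a classical step [BM]. We bound its entropic cost.

**Lemma 9.3.** *Let $20\sqrt n\le p\le n/2$ and $J=n^{Cn}\varepsilon^{-n/2}$. For every $\beta$ and every smooth $f$,*
$$\int f^2d\nu\le J\Big(\int|\operatorname{grad}f|^2d\nu+\int_{\mathcal S}f^2d\nu\Big).$$

*Proof.* Put $k=\lceil20\sqrt n\rceil\ge800$, $b=(n-k-1)/2$ and $\tau=\varepsilon/(16n)$.

*Disintegration.* Extend $f$ smoothly to $\mathbb R^{n\times p}$. Replace $\nu$ by $e^{-\beta\langle x,Ax\rangle}dx$ times a weight that concentrates the row norms near one. All derivatives below preserve the row norms and $\mathcal S$ is closed, so the inequality passes to the limit.

Condition on the row norms, the last $p-k$ columns, and the span of the first $k$ columns. Write the first $k$ columns as $x_0Y^{1/2}O$, where $x_0$ is a basis of that span, $Y\succ0$ and $O\in O(k)$. In these coordinates Lebesgue measure has the Wishart Jacobian $(\det Y)^b\,dY\,dO$. The energy and the squared row norms are affine in $Y$. Thus $O$ is Haar distributed and independent of $Y$, and $Y$ has density $(\det Y)^be^{\text{linear}}$ on a bounded affine slice of codimension at most $n$.

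Choose $x_0$ so that the mode is $Y=I$, and let $\mathcal E$ be the direction space of the slice. Stationarity at the mode determines the linear term on $\mathcal E$. The density is therefore proportional to
$$\varphi(Y)=\big(e^{k-\operatorname{tr}Y}\det Y\big)^b,\qquad Y\in I+\mathcal E,\quad Y\succ0 .$$

*Total mass.* We have $\dim\mathcal E\le Cn$. The bound $te^{1-t}\le\min(1,2e^{-t/2})$ gives $\varphi\le2^ke^{-|Y|/2}$, and so
$$\int(1+|Y-I|^2)\varphi\le n^{Cn}.$$
The ball $|Y-I|\le1/n$ contributes at least $n^{-Cn}$ to $\int\varphi$.

*Mass near the boundary.* Let $\Sigma=\{\tau/2\le\lambda_{\min}(Y)\le\tau\}$. For a uniform unit vector $v$ and an orthonormal basis $B_j$ of $\mathcal E^\perp$,
$$\mathbb E\sum_j(v^\top B_jv)^2=\sum_j\frac{2+(\operatorname{tr}B_j)^2}{k(k+2)}\le\frac{2n+k}{k^2}\le\frac1{100}.$$
So some $B_*\in\mathcal E$ is within $1/10$ of a rank-one projection $vv^\top$.

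Consider $Y=I-tB_*+B$ with $0\le t\le2$, $B\in\mathcal E\cap B_*^\perp$ and $|B|\le1/n$. For each $B$, the smallest eigenvalue is $2$-Lipschitz in $t$, starts above $1/2$ and ends below zero. Thus $Y\in\Sigma$ for a set of $t$ of length at least $\tau/4$.

By the Hoffman–Wielandt inequality, the other eigenvalues are $1+e_j$ with $\sum e_j^2\le1/16$. Hence $\varphi\ge(\tau/4)^b$ at these points, and
$$\int_\Sigma\varphi\ge n^{-Cn}\tau^{b+1}.$$

*Poincaré inequality on a fiber.* Let $\mu$ be the normalized restriction of $\varphi$ to the convex set $\{\lambda_{\min}(Y)\ge\tau/2\}$. A log-concave probability measure satisfies $\operatorname{Var}f\le C\,\mathbb E|Y-I|^2\,\mathbb E|\nabla f|^2$ [Bo]. Consequently, for each $O$,
$$\int f^2d\mu\le\frac C{\mu(\Sigma)}\Big(\operatorname{Var}_\mu f+\int_\Sigma f^2d\mu\Big)\le\frac{n^{Cn}}{\tau^{b+1}}\Big(\int|\nabla_Yf|^2d\mu+\int_\Sigma f^2d\mu\Big).$$

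Since $\|x_0\|^2\le2n$, we have $|\nabla_Yf|^2\le(n/\tau)|\operatorname{grad}f|^2$ on the support of $\mu$. For the same reason, every point with $\lambda_{\min}(Y)\le\tau$ lies in $\mathcal S$. This covers both $\Sigma$ and the part of the fiber that we removed. Integrate over the fibers and use $b+2\le n/2$. ∎

### 9.3 Main Result

Let $f$ be smooth and supported in $\{F>\varepsilon n\}$. If $\varepsilon\ge8/p$ or $p>n/2$, Lemmas 9.1 and 9.2 with $\psi=0$ give $\lambda_D^{-1}\le\beta P$.

Otherwise, let $\mathcal S'=\mathcal S\cap\{F\ge\varepsilon n\}$. By Lemma 9.1, it is at distance at least $1/P$ from $\mathcal B$. Since $\log J\le P$, we can choose $L\le P$ so that $\psi=-L\operatorname{dist}(\cdot,\mathcal S')$ satisfies $4e^\psi\le1/(2J)$ on $\mathcal B$. Lemma 9.2 gives
$$\int_{\mathcal S}f^2d\nu\le P\int|\operatorname{grad}f|^2d\nu+\frac1{2J}\int f^2d\nu ,$$
which is trivial if $\mathcal S'$ is empty. Substituting in Lemma 9.3 yields $\lambda_D^{-1}\le\beta PJ$.

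It remains to treat an arbitrary starting point. Since $\mathrm{Ric}+\beta H\succeq-4\beta$, Wang's Harnack inequality [W] for the semigroup $\mathsf P_t$ of (1.1) reads
$$(\mathsf P_1f(x))^2\le\mathsf P_1(f^2)(y)\exp\Big(\frac{4\beta\operatorname{dist}(x,y)^2}{1-e^{-8}}\Big).$$
Integrating in $y$ gives $\|\mathsf P_1f\|_\infty\le e^{C\beta n}\|f\|_{L^2(\nu)}$. Hence $\mathbb P_x(T_\varepsilon>1+t)\le e^{C\beta n-\lambda_Dt}$, and $\mathbb E_xT_\varepsilon\le1+C\beta n/\lambda_D$. ∎

## 10 Proof of the Corollaries and Proposition 3.3

*Corollary 3.2.* Apply part 2 of Theorem 3.1 with $\varepsilon=Cp\log\beta/\beta$. The matrix $A_\varepsilon$ lies in the interior of $\mathcal A_n$. ∎

*Corollary 4.2.* The upper bounds follow from Theorem 4.1, using $n\le1/\varepsilon$ for the last one. For $p\le n/4$, Theorem 3.1 gives $\mathcal T\ge\varepsilon^2C^{-n}(p\varepsilon)^{-n/8}$. This exceeds $e^n$ when $p\varepsilon\le c$. When $\varepsilon\le c/p^2$ we have $p\varepsilon\le\sqrt{c\varepsilon}$, so it exceeds $\varepsilon^{2-n/16}$. ∎

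*Proposition 3.3.* Given $X=xx^\top$, the point $x$ is uniform on an orbit of $SO(p)$. This group has Ricci curvature $(p-2)/4$, and $\|x\|^2\le n$. Therefore
$$\mathbb E\operatorname{Var}(f\mid X)\le\frac{4n}{p-2}\,\mathbb E|\operatorname{grad}f|^2 .$$

The matrix $X$ has density proportional to $(\det X)^{(p-n-1)/2}e^{-\beta\langle A,X\rangle}$ on the set of correlation matrices. The Hessian of its potential in direction $B$ is $\frac{p-n-1}2\operatorname{tr}\big((X^{-1}B)^2\big)$. This direction lifts to the tangent vector $\frac12BX^{-1}x$, whose squared length is at most $\frac n4\operatorname{tr}\big((X^{-1}B)^2\big)$.

The Brascamp–Lieb inequality [BL] bounds a variance by the expected squared gradient in the Hessian metric. It gives
$$\operatorname{Var}\mathbb E(f\mid X)\le\frac n{2(p-n-1)}\,\mathbb E|\operatorname{grad}f|^2 .$$
Adding the two bounds proves the estimate for $\kappa$. The passage to the LSI in [LE, Section 9.6] costs a factor $Cn\beta$ when $H\succeq-4$. ∎
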